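# A Constant-Factor Approximation for the Covering Steiner Problem on Trees with Nested Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering Steiner problem asks for a cheapest tree that contains a required number of vertices from each of $m$ groups. When all requirements are 1, a group that contains another group is redundant. With larger requirements it is not, and we ask how hard the problem is when the groups form a chain under inclusion.

When the underlying graph is a tree, we give a randomized polynomial-time constant-factor approximation for a chain of any length. Every requirement is met in full. More generally, if the groups form $w$ chains and the largest requirement is $K$, the same absolute constant is achieved on a tree in time $(2K)^{O(w)}$ times a polynomial. One chain on a tree is already NP-hard, and the natural relaxation has gap $\Omega(\log\log K)$ even with knapsack-cover inequalities. On general graphs we use a subroutine of Belgi and Nutov to obtain the ratio $O((\log w+\log\log K)^2)$ in polynomial time. The previous guarantee for one chain was $O(\log^2 K)$ in the worst case, even on trees.

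## 1 Introduction

**1.1 Statement of the problem.** An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices with nonnegative edge costs, distinct *groups* $g_1,\dots,g_m\subseteq V$, and integer *requirements* $1\le k_i\le |g_i|$. A tree is *feasible* if it has at least $k_i$ vertices in $g_i$ for every $i$. We seek a feasible tree of minimum cost. We write $K=\max k_i$ and $N=\max|g_i|$. Logarithms are binary, and are taken to be at least 1 in asymptotic bounds.

Konjevod and Ravi [15] introduced this problem and gave an $O(\log N\log m\log K)$-approximation on trees (see also [16]). Gupta and Srinivasan [12] improved the ratio to $O(\log N\log m)$. Im, Nagarajan and van der Zwaan [14] reached the same ratio with a single relaxation, using the knapsack-cover inequalities of [4]. Recently Belgi and Nutov [3] obtained $O(\log\min\{n,m\}\log m)$ on general graphs. A ratio of $\log^{2-\epsilon}m$ is impossible even on trees, unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer [13]).

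Konjevod and Ravi begin by making the groups disjoint, which discards the inclusions among them. We are interested in exactly these inclusions. Call the groups *nested* if $g_1\subset\dots\subset g_m$. For example, suppose that vertices have grades, and that each of $K$ jobs needs its own vertex of at least a given grade. By Hall's theorem, connecting enough vertices to serve all jobs is a covering Steiner problem with nested groups.

The nested case has no counterpart in the two problems that covering Steiner generalizes. The $k$-MST problem has only one group, and the group Steiner problem with nested groups is a shortest path problem. We know of no earlier work on it. After redundant groups are removed we have $m\le K$, so the results above give $O(\log^2K)$.

More generally, the *width* $w$ of an instance is the largest number of groups none of which contains another. By Dilworth's theorem the groups split into $w$ chains, and such a partition can be found by bipartite matching.

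**1.2 Results.** The main result (Theorem 3.7) is a randomized $O(1)$-approximation on trees with running time $(2K)^{O(w)}$ times a polynomial in the input size. The ratio does not depend on $w$. Since $K\le n$, the time is polynomial for nested groups and for any fixed width, however many groups there are. The ratio and the exponent are large constants, and we do not optimize them.

Section 2.3 gives three lower bounds for nested groups on trees of depth two. The problem is NP-hard. Inequalities derived from one group at a time leave an integrality gap of $\Omega(\log\log K)$. Finally, if vertices may carry multiplicities written in binary, no constant ratio is possible in polynomial time unless P = NP.

On general graphs we do not obtain a constant. There we prove the ratio $O((\log w+\log\log K)^2)$ in deterministic polynomial time for every $w$ (Theorem 4.2), using a theorem from [3].

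**1.3 Overview and contributions.** Up to a factor of 2, the requirements along a chain are described by $1+\lfloor\log K\rfloor$ constraints, which we call rows. With $h$ rows in total, we can afford time $2^{O(h)}$. A dynamic program meets all requirements *approximately* in this time (Section 3.1). Repeating it on the residual requirements, as the phases of [15] do, would lose a factor of $\log K$. Our main contribution is to meet the requirements exactly at constant loss, while guessing only $O(h)$ bits.

The dynamic program finishes the job if some cheap tree exceeds every residual requirement by a constant factor. We try to exhibit such a tree as the union of an optimal tree $T^*$ and a second tree $U$. This fails in the rows where $U$ mostly coincides with $T^*$.

If the common vertices are far from the part of $T^*$ that we already know, then guessing one of them reveals a long path of $T^*$, which pays for the guess. If they are near, we repair the row from a *reserve*, a thinly spread fractional solution whose rounding error is proportional to its distance. For this dichotomy to work, the reserve of every row must be no farther away than the vertices that $U$ uses for that row. Theorem 3.3 arranges this for all rows at once.

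Several ingredients are borrowed:

- Compressing a chain into logarithmically many budgets is standard in norm minimization [5, 6]. The dynamic program of Chen, Li, Rabani and Zhang [6] for such budgets on paths takes time $n^{O(\log\log n)}$ for a constant ratio.
- Our counters are rounded at random, as in Morris [19].
- Buying the heavy part of a fractional solution and measuring the rest against residual requirements follows [4, 12].
- The proof of Theorem 3.3 combines boosting [8] with a barrier potential of the kind used in [2].
- The choice between guessing a vertex and finding a disjoint copy is modelled on sunflower arguments [1].

## 2 Linear programming formulation

**2.1 Assumptions.** Until Section 4, $G$ is a tree. We also assume the following, without loss of generality.

(1) Costs are integers and the optimum $OPT$ is positive. A solution of cost zero is easy to detect.

(2) We know a *root* $r$ that lies in a fixed optimal tree $T^*$, and a number $B$ with $OPT\le B\le 2\,OPT$. We try all roots and all powers of two, and keep the cheapest feasible output.

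(3) No edge costs more than $B$, since vertices farther than $B$ from $r$ can be deleted.

A *subtree* is a vertex set that contains $r$ and is closed under taking parents. Let $c_v$ be the cost of the edge from $v$ to its parent $p(v)$, with $c_r=0$. For a vector $x$ we write $x(Y)=\sum_{v\in Y}x_v$. The word "poly" stands for a polynomial in the input size.

**2.2 The relaxation and its rows.** Let $P$ be the set of $x\in[0,1]^V$ satisfying

$$x_r=1,\qquad x_v\le x_{p(v)}\ \ (v\ne r),\qquad c\cdot x\le B,\qquad x(g_i)\ge k_i\ \ (1\le i\le m).$$

It contains the indicator vector $x^*$ of $T^*$.

Fix a partition of the groups into $w$ chains. A *row* $a$ consists of a chain and a *size* $q_a\in\{1,2,4,\dots\}$ with $q_a\le K$. The number of rows is

$$h=w(1+\lfloor\log K\rfloor),\qquad\text{so that}\quad 2^h\le(2K)^w .$$

For $A\subseteq V$, let $\rho_i(A)=k_i-|A\cap g_i|$ be the residual requirement. Row $a$ is *open* for $A$ if some group of its chain has $\rho_i(A)\ge q_a$. In that case $\Gamma_a(A)$ denotes the smallest such group. We use three facts.

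**(R1)** If $A\subseteq A'$ and $a$ is open for $A'$, then $a$ is open for $A$ and $\Gamma_a(A)\subseteq\Gamma_a(A')$.

**(R2)** If $\rho_i(A)\ge1$, then some open row $a$ has $\Gamma_a(A)\subseteq g_i$ and $\rho_i(A)<2q_a$.

**(R3)** If $a$ is open for $A$ and $x\in P$, then
$$x(\Gamma_a(A)\setminus A)\ \ge\ q_a+\sum_{v\in\Gamma_a(A)\cap A}(1-x_v).$$

The first holds because residual requirements decrease as $A$ grows. For the second, round $\rho_i(A)$ down to a power of two. The third is a rearrangement of the constraint for the group $\Gamma_a(A)$.

**2.3 Integrality gap and hardness.** In the following instances the root is joined to *hubs* by edges of cost 1, and each hub is joined to labelled leaves by edges of cost 0. Group $g_i$ consists of the leaves with label at most $i$, so the groups are nested.

Take a set cover instance with elements $1,\dots,m$ and $s$ sets, and put $k_i=(2s)^{i-1}$. Make a hub for each set, with $k_i$ leaves labelled $i$ for each of its elements $i$. The whole tree has fewer than $k_i$ leaves with label below $i$. Hence a collection of hubs, taken with their leaves, is feasible exactly when it is a set cover. With multiplicities in binary this reduction is polynomial, so in that model no constant ratio is possible unless P = NP [7].

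Now use the standard gap instance. Its elements and sets are the nonzero vectors of $\mathbb F_2^{\,j}$, and an element lies in a set when their inner product is 1. Every cover has at least $j=\Theta(\log\log K)$ sets. The vector with value $2^{1-j}$ on all non-root vertices costs less than 2. Each element lies in $2^{j-1}$ sets, so for each $i$ this vector dominates an average of subtrees that meet requirement $i$. It therefore satisfies every covering inequality with nonnegative coefficients that is valid for a single group, including the knapsack-cover inequalities.

For NP-hardness, take an instance of 3-Partition [9], with $3s$ positive numbers written in unary whose sum is $s\sigma$. Make a hub for each triple with sum $\sigma$, and label its three leaves by the three numbers. Let $k_i$ count the input numbers that are at most $i$. A feasible tree of cost at most $s$ has exactly $s$ hubs and $3s$ leaves. Its sorted labels are termwise at most the sorted input and have the same sum, so the two lists are equal. Thus cost $s$ is attainable exactly when a 3-partition exists.

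## 3 The Algorithm

Throughout this section,
$$\beta=1/300,\qquad\theta=\beta/64,\qquad\delta=B/h .$$

**3.1 Basic covering step.** We first need a tool for approximate coverage whose running time is singly exponential in the number of constraints.

LEMMA 3.1. *Let each arc $e$ of an acyclic digraph carry a nonnegative vector $\omega_e\in\mathbb Q^s$, and let $0<\epsilon\le1/2$. Suppose that the vectors on some source–sink path sum to at least 1 in every coordinate. Then a source–sink path on which they sum to at least $1-2\epsilon$ in every coordinate can be found deterministically in time $(1/\epsilon)^{O(s)}\,\mathrm{poly}$.*

*Proof.* Delete the nodes that cannot reach the sink. Put $l_0=\lceil\log(4/\epsilon)\rceil\ge3$ and $\Lambda=9l_0+6$.

Consider a one-player game whose state is a node together with *counters* $z\in[0,1]^s$. It starts at the source with $z=0$. In a move, the player chooses an outgoing arc $e$ and integers $b_1,\dots,b_s\ge0$ with $\sum_j b_j\le\Lambda s$. Then each number $\min\{1,z_j+\omega_{e,j}\}$ is rounded at random to an adjacent multiple of $2^{-b_j}$, independently and preserving its mean. The results are the new counters. The player wins if all counters are at least $1-\epsilon$ at the sink.

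There are at most $2^{(\Lambda+1)s}$ vectors $b$, and each allows at most $2^{(\Lambda+1)s}$ counter vectors. Backward induction therefore computes, within the stated time, an optimal move and the minimum losing probability $\pi$ for every state.

*The initial state has $\pi\le(\epsilon/4)^s$.* Follow the promised path, ignoring for now the limit on $\sum_j b_j$. Each counter has a *level* $l$, initially $l_0$, and uses $b_j=3l$. Its level rises by one as soon as the sum of its rounding errors at the current level drops below $-2^{-l}$.

The errors at level $l$ sum to at least $-2^{-l}-8^{-l}$, so all errors together sum to at least $-2^{2-l_0}\ge-\epsilon$. A counter that reaches 1 stays there, and any other counter equals the true sum plus its errors. So this strategy always wins.

Before a move at level $l$, the counter is a multiple of $8^{-l}$. If it increases by $u$ before rounding, the error has variance at most $8^{-l}u$. The expected total of these increases is the expected final counter, which is at most 1. The errors are martingale differences, so their sum at level $l$ has second moment at most $8^{-l}$. By Chebyshev's inequality, the counter passes level $l$ with probability at most $2^{-l}$. Its final level $L_j$ thus satisfies

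$$\mathbf E\big[2^{(L_j-l_0)/2}\big]\le1+\sum_{t\ge1}2^{t/2}\,2^{-t-2}\le2 .$$

The $L_j$ are independent, and the limit on $\sum_j b_j$ is broken only if $\sum_j(L_j-l_0)>2(l_0+1)s$. By Markov's inequality this has probability at most $2^s2^{-(l_0+1)s}\le(\epsilon/4)^s$.

*Extracting a path.* During a play, let $y$ be the true sum of the vectors traversed so far. Put $\nu_j=\epsilon+y_j-z_j$ if $y_j<1$, and $\nu_j=2$ otherwise. Then $\nu_j\le2$, and no move decreases $\nu_j$ in expectation. Define

$$\Theta=\prod_{j}\max\{\nu_j,0\}-2^s\pi .$$

By independence and convexity, no move decreases the product in expectation. An optimal move preserves $\pi$ in expectation. So one of its at most $2^s$ outcomes does not decrease $\Theta$, and we always select such an outcome.

Initially $\Theta\ge\epsilon^s-(\epsilon/2)^s>0$. At the sink $\pi\in\{0,1\}$, so $\Theta>0$ forces $\pi=0$ and $\nu_j>0$ for all $j$. Hence for each $j$, either $y_j\ge1$ or $y_j>z_j-\epsilon\ge1-2\epsilon$. □

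COROLLARY 3.2. *Let $B'>0$ be given.*

*(a) Given sets $R_1,\dots,R_s\subseteq V$, demands $p_j>0$ and $0<\epsilon\le 1/2$, suppose that some subtree of cost at most $B'$ has at least $p_j$ vertices in each $R_j$. Then in time $(1/\epsilon)^{O(s)}\,\mathrm{poly}$ we can find a subtree of cost at most $2B'$ with at least $(1-\epsilon)p_j$ vertices in each $R_j$.*

*(b) Given a subtree $A$, suppose that some subtree of cost at most $B'$ has at least $\frac{17}{16}\rho_i(A)$ vertices in $g_i\setminus A$ for every $i$. Then in time $2^{O(h)}\,\mathrm{poly}$ we can find a subtree $Y$ of cost at most $2B'$ such that $A\cup Y$ is feasible.*

*Proof.* (a) Scan the vertices in preorder. At a vertex $v\neq r$, either take $v$ or skip $v$ with all its descendants. Record the sum of $\lfloor nc_v/B'\rfloor$ over the vertices taken, and keep it at most $n$. This defines an acyclic digraph of polynomial size. Its source–sink paths describe subtrees of cost at most $2B'$, including all subtrees of cost at most $B'$. Let taking a vertex of $R_j$ add $1/p_j$ to coordinate $j$, and apply Lemma 3.1 with $\epsilon/2$.

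(b) For each chain and each integer $u\ge0$, take the smallest group $g_i$ of the chain with $\rho_i(A)\ge1.02^u$, if there is one. Demand $\frac{17}{16}1.02^u$ vertices of $g_i\setminus A$. There are $O(h)$ demands. Part (a) with $\epsilon=1/25$ supplies at least $\frac{24}{25}\cdot\frac{17}{16}1.02^u=1.02^{u+1}$ such vertices. They satisfy every group of the chain whose residual requirement lies in $[1.02^u,1.02^{u+1})$. □

**3.2 Reserves.** Fix a subtree $S$, and let $d(v)$ be the distance from $v$ to $S$. A *candidate* is a pair $(A,X)$ in which $A$ is a subtree with $c(A)\le12B/\theta$, and $X\in P$ has $X_v<\theta$ for all $v\notin A$.

For a row $a$ open for $A$, the *radius* $D_a$ is the least $D$ such that

$$X\big(\{v\in\Gamma_a(A)\setminus A:\ d(v)\le D\}\big)\ \ge\ 8\theta q_a ,$$

or $\infty$ if there is no such $D$. This fractional mass is the reserve of the row. The candidate is *good* if every open row $a$ satisfies at least one of the following.

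**(G1)** $T^*$ has at least $8q_a$ vertices in $\Gamma_a(A)\setminus A$.

**(G2)** $T^*$ has at least $q_a/2$ vertices $v\in\Gamma_a(A)$ with $d(v)\ge D_a$.

THEOREM 3.3. *Given $S$, a randomized algorithm running in time $2^{O(h)}\,\mathrm{poly}$ produces a list of candidates that contains a good one with probability at least $1/2$.*

The proof uses the regret bound for online gradient ascent [20, 21], in the following form.

LEMMA 3.4. *Let $P'\subseteq[0,1]^V$ be a nonempty projection of a polyhedron of polynomial description. Suppose that a polynomial-time procedure assigns to each $x\in P'$ a linear function $\ell_x$. Assume that its coefficients are at most $L$ in absolute value and have a fixed common denominator of polynomial length. Let $\eta>0$ and $M=\lceil2n^2L^2/\eta^2\rceil$. In time polynomial in $M$ and the input size we can compute $\xi_1,\dots,\xi_M\in P'$ such that*

$$\frac1M\sum_{u=1}^M\big(\ell_{\xi_u}(y)-\ell_{\xi_u}(\xi_u)\big)\le\eta\qquad\text{for all }y\in P'.$$

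Indeed, put $\alpha=\eta/(2nL^2)$ and let $\xi_u$ be the Euclidean projection onto $P'$ of the coefficient vector of $\alpha\sum_{u'<u}\ell_{\xi_{u'}}$. The standard analysis bounds the sum by $n/(2\alpha)+\alpha MnL^2\le M\eta$. Each projection is a convex quadratic program, and can be computed exactly in polynomial time [17].

*Proof.* (of Theorem 3.3.) Let $\tau$ be the power of two with $96h\le\tau<192h$. We describe a *run* of $\tau$ steps, controlled by a string of $108h$ ternary digits.

*The run.* Each row $a$ has an *estimate* $\hat e_a$, a power of two that starts at $\tau/4$. An estimate is held for $\hat e_a/4$ steps. Then the next unread digit says whether to halve it, keep it or double it, and a new holding period begins. Rows that are due at the same time read their digits in a fixed order. The run is abandoned if the digits run out or an estimate falls below 8. The *weight* of row $a$ is $\mu_a=\tau/\hat e_a^{\,2}$.

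Start with $A^0=\{r\}$. In step $t$, define for each $x\in P$

$$A(x)=A^{t-1}\cup\{v:x_v\ge\theta\},\qquad H(x)=A(x)\setminus A^{t-1}.$$

The set $A(x)$ is a subtree. If $a$ is open for $A(x)$, order $\Gamma_a(A(x))\setminus A(x)$ by nondecreasing $d$, breaking ties in a fixed way. Let $Z_a(x)$ be the shortest initial segment whose $x$-value is at least $\beta q_a$. It exists by (R3). For the other rows let $Z_a(x)=\emptyset$. In both cases $x(Z_a(x))\le\beta q_a+\theta\le2\beta q_a$. Put

$$\ell_x(y)=\sum_a6\mu_a\frac{y(Z_a(x))}{q_a}-\frac1\delta\sum_{v\in H(x)}c_vy_v .$$

Since $12\beta=1/25$ and $x_v\ge\theta$ on $H(x)$,

$$\ell_x(x)\le\frac1{25}\sum_a\mu_a-\frac{\theta\,c(H(x))}{\delta}.\tag{3.1}$$

Apply Lemma 3.4 to $P$ with $L=h\tau$ and $\eta=1/200$. Set $x^t=\xi_{u_t}$ for a uniformly random index $u_t\in\{1,\dots,M\}$, and let $A^t=A(x^t)$ and $Z_a^t=Z_a(x^t)$.

After $\tau$ steps put $A=A^\tau$ and $X=\frac1\tau\sum_tx^t$. Then $X\in P$, and $X_v<\theta$ outside $A$. We list $(A,X)$ if $c(A)\le12B/\theta$.

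The algorithm draws independent indices $u_1,\dots,u_\tau$ once, and uses them to perform the run for each of the $3^{108h}$ strings.

*The ideal run.* For the analysis, consider a run with the same indices whose estimates are set with knowledge of $T^*$. Row $a$ *fails* in step $t$ if $|T^*\cap Z_a^t|\ge q_a/2$. Its *credit* $e_a$ starts at $\tau/4$. The credit falls by $3/4$ when the row fails, and rises by $1/4$ in every other step. At the end of a holding period, the ideal run resets $\hat e_a$ to the largest power of two not exceeding $e_a$. Define

$$\Psi^t=\sum_a\frac{\tau}{e_a}+\frac{c(T^*\setminus A^t)+\theta\,c(A^t)}{\delta},$$

with the credits taken after step $t$. We stop the ideal run as soon as $\Psi^t>12h$.

Until then, every credit is at least $\tau/(12h)\ge8$, and so is every estimate. Credits remain positive after the stopping step. Throughout a holding period, including its end,

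$$\tfrac34\hat e_a\le e_a\le\tfrac{33}{16}\hat e_a .\tag{3.2}$$

In particular, every reset halves, keeps or doubles the estimate.

*The ideal run is stopped with probability at most $1/2$.* Consider step $t$, and let $f_a\in\{0,1\}$ indicate that row $a$ fails. By (3.2), a failure increases $\tau/e_a$ by

$$\frac{3\tau/4}{e_a(e_a-3/4)}\le\frac{\tau}{e_a^2}\le2\mu_a ,$$

and any other step decreases it by

$$\frac{\tau/4}{e_a(e_a+1/4)}\ge\frac{\tau}{5e_a^2}\ge\frac{\mu_a}{25}.$$

Write $H=H(x^t)$. Using $f_a\le2|T^*\cap Z^t_a|/q_a$ and (3.1), we get

$$\Psi^t-\Psi^{t-1}\ \le\ \sum_a\mu_a\Big(3f_a-\frac1{25}\Big)+\frac{\theta c(H)-c(T^*\cap H)}{\delta}\ \le\ \ell_{x^t}(x^*)-\ell_{x^t}(x^t).$$

Given the past, the last expression has expectation at most $1/200$. Also $\Psi^0\le4h+h$ and $\tau/200<h$. So the value of $\Psi$ when the run ends or is stopped is nonnegative and has expectation at most $6h$. Markov's inequality gives the claim.

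From now on assume that the ideal run is never stopped.

*Its output is on the list.* Charge each reset evenly to the $\hat e_a/4$ steps of the period that it ends. By (3.2), row $a$ charges a step at most $4/\hat e_a\le9/e_a$, where $e_a$ is the credit before the step. The number of resets is therefore at most $\sum_t9\Psi^{t-1}/\tau\le108h$. Hence some string reproduces the ideal run. Moreover, $\Psi^\tau\le12h$ gives $c(A)\le12B/\theta$.

*Its output is good.* Let $a$ be open for $A$, and write $\Gamma=\Gamma_a(A)$. By (R1), $a$ is open for every $A^t$, and $\Gamma_a(A^t)\subseteq\Gamma$. The final credit equals $\tau/2$ minus the number of failures, and it is positive. So the set $I$ of steps in which $a$ does not fail has $|I|\ge\tau/2$.

Let $D$ be the largest value of $d$ on $\bigcup_{t\in I}Z_a^t$, and suppose it is attained in step $t\in I$. By (R3), $T^*$ has at least $q_a$ vertices in $\Gamma_a(A^t)\setminus A^t$. Fewer than $q_a/2$ of them lie in the initial segment $Z_a^t$. Therefore

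$$T^*\text{ has at least }q_a/2\text{ vertices }v\in\Gamma\text{ with }d(v)\ge D.\tag{3.3}$$

Now restrict each $x^t$ with $t\in I$ to $Z_a^t\setminus T^*$, add these vectors, and divide by $\tau$. The resulting vector $z$ is supported on $\{v\in\Gamma\setminus T^*:d(v)\le D\}$. It satisfies $z_v\le\min\{\theta,X_v\}$ and

$$z(V)\ge\tfrac12\big(\beta q_a-\theta q_a/2\big)\ge\beta q_a/4=16\theta q_a .$$

If $z(A)\ge8\theta q_a$, then $|(\Gamma\cap A)\setminus T^*|\ge8q_a$, and (R3) applied to $x^*$ gives (G1). Otherwise $z(V\setminus A)\ge8\theta q_a$. Then $D_a\le D$, and (3.3) gives (G2). □

**3.3 Repair.** The next lemma rounds reserves, with an additive error proportional to their radii. We need only the existence of the rounded tree.

LEMMA 3.5. *Let $S$ be a subtree and let $d$ be the distance to $S$. Let $x\in[0,1]^V$ satisfy $x_r=1$ and $x_v\le x_{p(v)}$ for $v\neq r$. For each $a$ in a finite set $F$, let $R_a$ be a set of vertices with $d\le D_a$ on $R_a$, where $D_a\ge0$. Then some subtree containing $S$ has at least $x(R_a)$ vertices in each $R_a$ and costs at most*
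$$c(S)+24\,c\cdot x+3\sum_{a\in F}D_a .$$

*Proof.* For $j\ge0$ let $T_j=\{v:x_v>2^{-j-1}\}$, which is a subtree, and let $V_j=\{v\in T_j:x_v\le2^{-j}\}$. Summing a geometric series for each vertex gives $\sum_j2^{-j}c(T_j)\le4\,c\cdot x$.

Walk around $T_j$ from $r$ back to $r$, and list $V_j$ in order of first visit. Cut this list into *pieces* as follows. The first unassigned vertex $u$ leads a new piece. The piece also takes the following vertices that are first reached within a further length $d(u)/2$ of the walk.

From $u$ to the next leader, or to the end, the walk has length at least $d(u)/2$. Hence the values $d(u)$ of the leaders sum to at most $4c(T_j)$. A piece $Q$ with leader $u$ can be joined to $S$ at cost at most $\kappa_Q=3d(u)/2$. All its vertices have $d\ge d(u)/2$, so $\kappa_Q\le3D_a$ whenever $Q$ meets $R_a$.

The pieces, over all $j$, are disjoint. Consider the linear program

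$$\min\sum_Q\kappa_Qy_Q\quad\text{subject to}\quad\sum_Q|Q\cap R_a|\,y_Q\ge x(R_a)\ \ (a\in F),\qquad0\le y\le1 .$$

Setting $y_Q=2^{-j}$ for $Q\subseteq V_j$ is feasible and costs at most $6\sum_j2^{-j}c(T_j)\le24\,c\cdot x$.

We round an optimal extreme point in the manner of [18]. The columns of the matrix $(|Q\cap R_a|)$ that belong to fractional variables are linearly independent. A nonzero term in the determinant of a nonsingular square submatrix on these columns assigns each fractional piece to its own index $a$ with $Q\cap R_a\ne\emptyset$. Rounding these variables up therefore costs at most $3\sum_aD_a$. □

**3.4 Iteration.** A *trial* maintains a subtree $S$, initially $\{r\}$, that it hopes is contained in $T^*$. It repeats the following phase.

**Step 1.** Compute the list of Theorem 3.3 for $S$. For each candidate $(A,X)$, and each set $J$ of open rows with finite radii, apply Corollary 3.2(a) with $B'=B$ and $\epsilon=1/2$. Use the set and demand of (G2) for the rows in $J$, and those of (G1) for the other open rows. Accept the first $(A,X,J)$ whose output $U$ passes these checks:

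- $c(U)\le2B$;
- for $a\in J$, the set $W_a=\{v\in U\cap\Gamma_a(A):d(v)\ge D_a\}$ has at least $q_a/4$ vertices;
- for open $a\notin J$, $U$ has at least $4q_a$ vertices in $\Gamma_a(A)\setminus A$.

If nothing is accepted, give up.

**Step 2.** Apply Corollary 3.2(b) to $A$ with $B'=25B/\theta$. If it returns a subtree $Y$ of cost at most $2B'$ such that $A\cup Y$ is feasible, output $A\cup Y$. The trial has then *succeeded*.

**Step 3.** Otherwise choose one of the $h$ rows $a$ uniformly at random. Give up unless $a\in J$ and $D_a\ge\delta$. Choose $v\in W_a$ uniformly at random, and add to $S$ the path from $v$ to $S$. Give up if now $c(S)>B$.

Each completed Step 3 increases $c(S)$ by at least $\delta$, so a trial has at most $h+1$ phases. Step 1 accepts something whenever the list contains a good candidate. The accepted candidate need not itself be good, and the next lemma uses only the checks.

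LEMMA 3.6. *Suppose that $S\subseteq T^*$ and that Step 1 accepts. Let $F$ be the set of rows $a\in J$ for which $T^*$ contains at least half of $W_a$. If $\sum_{a\in F}D_a\le5B$, then Step 2 succeeds.*

*Proof.* Apply Lemma 3.5 to $x=\min\{1,X/\theta\}$ and to the sets $R_a=\{v\in\Gamma_a(A)\setminus A:d(v)\le D_a\}$ for $a\in F$. Outside $A$ we have $x=X/\theta$, so $x(R_a)\ge8q_a$. Let $T'$ be the union of the resulting subtree with $T^*$ and $U$. Since $S\subseteq T^*$,

$$c(T')\le B+2B+24B/\theta+15B\le25B/\theta .$$

It remains to show that $T'$ has at least $\frac{17}{16}\rho_i(A)$ vertices in $g_i\setminus A$ whenever $\rho_i(A)\ge1$. Take the row $a$ given by (R2), so that $\Gamma_a(A)\subseteq g_i$ and $\rho_i(A)<2q_a$.

If $a\notin J$ or $a\in F$, then $T'$ has at least $4q_a$ vertices in $\Gamma_a(A)\setminus A$, which is enough.

If $a\in J\setminus F$, then $|W_a\setminus T^*|\ge q_a/8$. Thus $T^*\cup U$ has at least $k_i+q_a/8$ vertices in $g_i$. At least $\rho_i(A)+q_a/8\ge\frac{17}{16}\rho_i(A)$ of them lie outside $A$. □

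**3.5 Cost.** A successful trial outputs a tree of cost at most $12B/\theta+50B/\theta\le(124/\theta)\,OPT$.

To bound the probability of success, put $\phi(S)=2^{-(B-c(S))/\delta}$. We claim that a trial starting a phase with $S\subseteq T^*$ succeeds with probability at least $\phi(S)/2$. The proof is by downward induction on $|S|$.

By Theorem 3.3, Step 1 accepts with probability at least $1/2$. Condition on what it accepts. It suffices to show that the trial then succeeds with probability at least $\phi(S)$. This is clear if Step 2 succeeds, since $\phi(S)\le1$.

Otherwise Lemma 3.6 gives $\sum_{a\in F}D_a>5B$. Rows with $D_a<\delta$ contribute at most $B$ to this sum. So the set $F'$ of the other rows of $F$ has $\sum_{a\in F'}D_a>4B$.

If Step 3 chooses $a\in F'$, then $v\in T^*$ with probability at least $1/2$. In that case the new subtree lies in $T^*$ and costs at least $c(S)+D_a$. By the induction hypothesis and the inequality $2^u\ge u$, the trial succeeds with probability at least

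$$\sum_{a\in F'}\frac1h\cdot\frac12\cdot\frac{\phi(S)\,2^{D_a/\delta}}2\ \ge\ \frac{\phi(S)}{4h}\sum_{a\in F'}\frac{D_a}\delta\ \ge\ \phi(S).$$

This proves the claim.

Starting from $S=\{r\}$, a trial therefore succeeds with probability at least $2^{-h-1}$. Among $2^{h+1}$ independent trials, one succeeds with probability at least $1-1/e$. Each trial takes time $2^{O(h)}\,\mathrm{poly}$, and $2^h\le(2K)^w$.

THEOREM 3.7. *There are an absolute constant $C$ and a randomized algorithm with the following property. Given a covering Steiner instance on a tree, with width $w$ and largest requirement $K$, the algorithm runs in time $(2K)^{O(w)}\,\mathrm{poly}$. With probability at least $1/2$ it returns a feasible tree of cost at most $C\cdot OPT$. In particular, it runs in polynomial time when the groups are nested.*

## 4 Extensions

**4.1 General metrics.** Now let $G$ be any undirected graph, and keep assumptions (1) and (2) of Section 2.1. We use the following result.

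THEOREM 4.1. *(Belgi and Nutov [3, Theorem 1(ii)].) Let $f(Y)=\sum_{j=1}^s\min\{1,\omega_j(Y)\}$, where the $\omega_j$ are nonnegative vertex weights, and let $B>0$. A deterministic polynomial-time algorithm finds a tree through $r$ of cost $O(B\log s)$ whose $f$-value is at least half that of every tree through $r$ of cost at most $B$.*

The proof below adapts their restart argument [3, Proposition 5]. The new point is that the rows are selected afresh in each attempt, so that $h$ takes the place of $m$.

THEOREM 4.2. *On general graphs, the covering Steiner problem has a deterministic polynomial-time $O((\log w+\log\log K)^2)$-approximation.*

*Proof.* Let $P'$ consist of the $x\in[0,1]^V$ with $x_r=1$ for which some edge capacities of total cost at most $B$ support, for each $v$ separately, a flow of value $x_v$ from $r$ to $v$. It contains $x^*$.

For $x\in P'$ we make the following *attempt*. Let $A=\{v:x_v\ge1/8\}$. Eight times the capacities are feasible for the cut relaxation of the Steiner tree problem on $A$, so $A$ can be connected at cost at most $16B$ [10, 11].

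Write $\Gamma_a=\Gamma_a(A)$ and start with $W=\emptyset$. Let $I$ always denote the set of open rows with $|W\cap\Gamma_a|<2q_a$. While $I\ne\emptyset$, apply Theorem 4.1 to

$$f(Y)=\sum_{a\in I}\min\Big\{1,\frac{|(Y\cap\Gamma_a)\setminus(A\cup W)|}{q_a}\Big\}.$$

If the returned tree has value at least $|I|/4$, buy it and add its vertices outside $A$ to $W$. Otherwise the attempt *fails*. If $I$ becomes empty, then $A\cup W$ meets all requirements by (R2).

To count purchases, give row $a$ the score $\min\{3,|W\cap\Gamma_a|/q_a\}$. A purchase raises the total score of the rows in $I$ by at least $|I|/4$. Hence $|I|$ halves within 24 purchases. An attempt thus makes $O(\log h)$ purchases and costs $O(B\log^2h)$.

For a failed attempt, with its final $I$ and $W$, define

$$\ell_x(y)=\frac1{|I|}\sum_{a\in I}\frac{y(W\cap\Gamma_a)}{q_a}.$$

For a successful attempt let $\ell_x=0$.

In a failed attempt $\ell_x(x)\le1/4$, because $x<1/8$ on $W$. On the other hand, $T^*$ has at least $q_a$ vertices in each $\Gamma_a\setminus A$, so $f(T^*)+|I|\,\ell_x(x^*)\ge|I|$. Theorem 4.1 gives $f(T^*)<|I|/2$. Therefore $\ell_x(x^*)-\ell_x(x)>1/4$.

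Apply Lemma 3.4 to $P'$ with $L=1$ and $\eta=1/4$. The attempts at $\xi_1,\dots,\xi_M$ cannot all fail. Since $\log h=O(\log w+\log\log K)$, the theorem follows. □

**4.2 Open problems.** We do not know whether nested groups admit a constant ratio in polynomial time on general graphs. Our proof relies on the tree in two essential places. The scan in Corollary 3.2 never counts a vertex twice, and the potential in Theorem 3.3 charges new heavy vertices for their own edges. We also do not know how to derandomize Theorem 3.7, or whether nested groups on trees admit an approximation scheme that meets every requirement in full.
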